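# Chernoff Exponents for Binary Classification of High-Dimensional Random Tensors: A Short Proof by Gram Determinants

Claude

*Autonomous unpublished manuscript*

**Abstract:** Pham, Boyer and Nielsen computed the almost sure limit of the normalized Chernoff $s$-divergence for detecting a large random tensor in white Gaussian noise. The tensor has fixed order and Gaussian factors, and follows either a Canonical Polyadic Decomposition (CPD) with rank proportional to its number of entries, or a Tucker Decomposition (TKD) with factor aspect ratios converging in $(0,1)$. Their proof imports the Marchenko–Pastur theorem and its extension to tensor product vectors. We prove both limits from first principles. The determinant in the divergence is a weighted sum of Gram determinants, and each Gram determinant is a product of squared distances. One estimate on these distances, followed by convexity and Markov's inequality, reduces the problem to Stirling's formula. No resolvent, moment expansion, martingale inequality or convergence of eigenvalue distributions is used. The resulting approximation of the log-determinant is uniform in the Signal to Noise Ratio (SNR), which reduces the TKD to the CPD of order one.

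**Keywords:** Chernoff upper bound; large random tensor; Khatri–Rao product; Gram determinant; negative moment

## 1. Introduction

### 1.1. State-of-the-Art and Problem Statement

The minimal error probability for detecting a Gaussian signal in Gaussian noise rarely has a closed form, and is usually assessed through the Chernoff bound. For a signal with mixing matrix $\boldsymbol\Phi$, this bound is an explicit function of

$$Z(x)=\det(\mathbf I+x\boldsymbol\Phi\boldsymbol\Phi^T),\qquad x>0.$$

Pham, Boyer and Nielsen [1] found its exponential rate when $\boldsymbol\Phi$ is a Khatri–Rao product of large Gaussian matrices (CPD, their Result 1) or a Kronecker product of such matrices (TKD, their Result 5).

The difficulty lies in the CPD, where the entries of a column of $\boldsymbol\Phi$ are dependent. In [1] it is handled by quoting a Marchenko–Pastur theorem for such columns [2,3]. The logarithm is then integrated against the limit law with the formula of Verdú and Shamai [4]. The shortest complete route that we know replaces [2,3] by Yaskov's short resolvent proof [5] and Lytova's variance bound for tensor products [6, Lemma 3.3]. Recent work on related models also relies on resolvents [7,8].

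We work directly with the coefficients of the polynomial $Z$. After division by its mean, each coefficient is an average of identically distributed normalized Gram determinants. These are strongly dependent, but *a bound on a negative moment passes to an average whatever the dependence*. It therefore suffices to study a single Gram determinant, which factorizes by Gram–Schmidt.

Several ingredients have precedents.

- Grant [9] bounded multi-antenna capacity by the logarithm of an expected determinant. Zhang, Cui and Li [10] obtained capacity bounds for Gaussian channels from principal minors and convexity.
- Chen, Goldsmith and Eldar [11] compared $\log Z$ with $\log\mathbb EZ$ for matrices with independent entries, using the Guionnet–Zeitouni concentration inequalities. Their work and [10] are the closest to our strategy.
- Jalowy, Kabluchko and Marynych [12] relate the exponential growth of coefficients to the distribution of zeros. For sample covariance matrices they deduce the former from the Marchenko–Pastur theorem, whereas we estimate the coefficients directly.
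- The factorization of random Gram determinants is the classical device behind Bartlett's decomposition (see [13]). Bounding a variance one tensor mode at a time is done in [6].

Our contribution is to combine these ideas through a negative moment, which yields a short, complete and almost sure proof for tensor columns.

### 1.2. Paper Organisation

Section 2 fixes the models and recalls two determinant identities. Section 3 expresses the divergence through $Z$. Section 4 proves the limits and derives their behaviour at small and large SNR. Section 5 compares the argument with earlier ones, and Section 6 concludes. The four lemmas are proved in the appendices.

## 2. Algebra of Tensors and Gram Determinants

### 2.1. Tensor Models

The order $Q\ge1$ is fixed and $N=N_1\cdots N_Q$. The factors $\boldsymbol\Phi^{(1)},\dots,\boldsymbol\Phi^{(Q)}$ are independent, and $\boldsymbol\Phi^{(q)}$ has $N_q$ rows and i.i.d. $\mathcal N(0,1/N_q)$ entries.

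**Definition 1 (CPD).** Each factor has $R$ columns, and $\boldsymbol\Phi=\boldsymbol\Phi^{(Q)}\odot\cdots\odot\boldsymbol\Phi^{(1)}$ is their column-wise Kronecker product. Its $R$ columns are thus independent copies of

$$\boldsymbol\phi=\boldsymbol\phi^{(Q)}\otimes\cdots\otimes\boldsymbol\phi^{(1)}\in\mathbb R^N,$$

where the $\boldsymbol\phi^{(q)}\sim\mathcal N(\mathbf 0,\mathbf I/N_q)$ are independent.

**Definition 2 (TKD).** The $q$-th factor has $M_q<N_q$ columns, and $\boldsymbol\Phi=\boldsymbol\Phi^{(Q)}\otimes\cdots\otimes\boldsymbol\Phi^{(1)}$. We set $M=M_1\cdots M_Q$.

Almost sure (a.s.) limits are taken along a sequence of distinct size tuples, with all matrices on one probability space. Matrices belonging to different tuples may have any joint law.

### 2.2. Gram Determinants

Let $\boldsymbol\Phi$ be $N\times R$ and $K=\min(N,R)$. For $S\subset\{1,\dots,R\}$, let $\boldsymbol\Phi_S$ consist of the columns indexed by $S$. Put $D_S=\det(\boldsymbol\Phi_S^T\boldsymbol\Phi_S)$, with $D_\emptyset=1$. Expansion in principal minors gives

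$$Z(x)=\det(\mathbf I+x\boldsymbol\Phi^T\boldsymbol\Phi)=\sum_{k=0}^Ke_kx^k,\qquad e_k=\sum_{|S|=k}D_S.\tag{1}$$

If $\boldsymbol\Phi_S$ has columns $\boldsymbol\phi_1,\dots,\boldsymbol\phi_k$, Gram–Schmidt orthogonalization gives

$$D_S=\prod_{j=0}^{k-1}\|\mathbf P_j\boldsymbol\phi_{j+1}\|^2,\tag{2}$$

where $\mathbf P_j$ is the orthogonal projector onto $\{\boldsymbol\phi_1,\dots,\boldsymbol\phi_j\}^\perp$.

## 3. Classification and the Chernoff Upper Bound

Given $\boldsymbol\Phi$, the vectorized observation has one of the two equiprobable laws

$$p_0=\mathcal N(\mathbf 0,\sigma^2\mathbf I),\qquad p_1=\mathcal N\big(\mathbf 0,\sigma^2(\mathbf I+\mathrm{SNR}\,\boldsymbol\Phi\boldsymbol\Phi^T)\big).$$

For $s\in(0,1)$, the Bayes error $\frac12\int\min(p_0,p_1)$ is at most $\frac12e^{\mu_N(s)}$, where $\mu_N(s)=\log\int p_0^{1-s}p_1^s$.

The integral factorizes in an eigenbasis of $\boldsymbol\Phi\boldsymbol\Phi^T$. An eigenvalue $\lambda$ contributes $v^{-s/2}(1-s+s/v)^{-1/2}$, with $v=1+\mathrm{SNR}\,\lambda$. Hence

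$$\mu_N(s)=\frac{1-s}{2}\log Z(\mathrm{SNR})-\frac12\log Z\big((1-s)\mathrm{SNR}\big).\tag{3}$$

This is the function $\mu_N$ given by Equation (8) of [1] and used in its results. (Equation (6) of [1], read literally, exchanges $s$ and $1-s$.)

## 4. Error Exponents for Classification

### 4.1. The CPD Case

For $c,x>0$, let $\lambda_c^\pm=(1\pm\sqrt c)^2$ and $u=\frac1x+\sqrt{(\frac1x+\lambda_c^+)(\frac1x+\lambda_c^-)}$. The limit in [1] is expressed through

$$\Psi_c(x)=\log\Big(1+\frac{2c}{u+(1-c)}\Big)+c\log\Big(1+\frac{2}{u-(1-c)}\Big)-\frac{4c}{x\,(u^2-(1-c)^2)}.\tag{4}$$

We use two small parameters. With $g\sim\mathcal N(0,1)$ and $\kappa=\mathbb E|g|^{-2/3}<\infty$, set

$$\varepsilon=\kappa^{Q/2}\Big(\prod_{q=1}^Q\Big(1+\frac2{N_q}\Big)-1\Big)^{1/2},\qquad\gamma=\int_0^1\log\Big(1+\frac\varepsilon a\Big)\,da.$$

Since $\gamma=(1+\varepsilon)\log(1+\varepsilon)-\varepsilon\log\varepsilon$, both tend to zero when $\min_qN_q\to\infty$.

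The tensor structure enters only through the first lemma.

**Lemma 1.** *Let $\mathbf P$ be a deterministic orthogonal projector of rank $aN\ge1$, let $\boldsymbol\phi$ be as in Definition 1, and put $Y=\|\mathbf P\boldsymbol\phi\|^2/a$. Then $Y>0$ a.s., and*

$$\mathbb EY=1,\qquad\mathbb EY^{-1/6}\le1+\varepsilon/a.$$

**Proof.** See Appendix A. □

**Lemma 2.** *In the CPD model, for $0\le k\le K$,*

$$\bar e_k:=\mathbb Ee_k=\binom Rk\frac{N!}{(N-k)!\,N^k},\qquad\mathbb E\big[(e_k/\bar e_k)^{-1/6}\big]\le e^{\gamma N}.$$

**Proof.** See Appendix B. □

The third lemma is an exercise in calculus. Put $h(t)=t\log t$, with $h(0)=0$, and

$$F_c(t)=h(c)-h(t)-h(c-t)-h(1-t)-t.$$

**Lemma 3.** *For all $c,x>0$,*

$$\Psi_c(x)=\max_{0\le t\le\min(1,c)}\{F_c(t)+t\log x\}.$$

*The maximizer is $\tau=\frac12\big(b-\sqrt{b^2-4c}\big)$, where $b=1+c+1/x$. It satisfies $\tau=x(1-\tau)(c-\tau)$, and $\Psi_c'(x)=\tau/x$.*

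**Proof.** See Appendix C. □

**Result 1.** *In the CPD model with $Q$ fixed, suppose that $\min_qN_q\to\infty$ and $c_R=R/N\to c\in(0,\infty)$. Then, almost surely,*

$$\sup_{x>0}\Big|\frac1N\log Z(x)-\Psi_{c_R}(x)\Big|\longrightarrow0,\tag{5}$$

*and, for all $s\in(0,1)$ and $\mathrm{SNR}>0$,*

$$\frac{\mu_N(s)}N\longrightarrow\mu(s)=\frac{1-s}2\Psi_c(\mathrm{SNR})-\frac12\Psi_c\big((1-s)\mathrm{SNR}\big).\tag{6}$$

**Proof.** Fix $\eta>0$. Apply Markov's inequality to $e_k/\bar e_k$ and to $(e_k/\bar e_k)^{-1/6}$. As $e_0=\bar e_0=1$, Lemma 2 and a union bound give

$$\Pr\Big(\max_{0\le k\le K}\frac1N\Big|\log\frac{e_k}{\bar e_k}\Big|>6(\gamma+\eta)\Big)\le2Ne^{-\eta N}.\tag{7}$$

These bounds are summable, because only polynomially many size tuples share a given $N$. Since $\gamma\to0$, the Borel–Cantelli lemma shows that the maximum in (7) tends to zero a.s.

Stirling's formula, in the form $\log m!=h(m)-m+O(\log(m+2))$, gives

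$$\frac1N\log\bar e_k=F_{c_R}(k/N)+O\Big(\frac{\log N}N\Big)$$

uniformly in $k$. The sum (1) lies between its largest term and $N+1$ times that term. Therefore, a.s. and uniformly in $x>0$,

$$\frac1N\log Z(x)=\max_{0\le k\le K}\Big\{F_{c_R}(k/N)+\frac kN\log x\Big\}+o(1).$$

Round any $t\in[0,K/N]$ to a multiple of $1/N$, upwards if $x\ge1$ and downwards otherwise. This does not decrease $t\log x$. It changes $F_{c_R}(t)$ by a uniform $o(1)$, since $h$ is uniformly continuous on bounded intervals. We may thus maximize over all of $[0,K/N]=[0,\min(1,c_R)]$, and Lemma 3 gives (5).

Finally, (6) follows from (3) and the continuity of (4) in $c$. □

**Remark 1.** Equation (6) is Result 1 of [1], for every $c>0$. The assumption made there that the $N_q$ grow at the same rate is not needed.

### 4.2. The TKD Case

For $0<c<1$, let $\nu_c$ be the Marchenko–Pastur probability measure, with density

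$$\frac{\sqrt{(\lambda-\lambda_c^-)(\lambda_c^+-\lambda)}}{2\pi c\lambda}\quad\text{on }[\lambda_c^-,\lambda_c^+].$$

It is needed because the TKD limit in [1] is stated in terms of it. The link with $\Psi_c$ is the formula of [4], which we reprove.

**Lemma 4.** *For $0<c<1$ and $x>0$, we have $\Psi_c(x)=c\int\log(1+x\lambda)\,d\nu_c(\lambda)$.*

**Proof.** See Appendix D. □

**Result 2.** *In the TKD model with $Q$ fixed, suppose that the $M_q$ and $N_q$ tend to infinity at the same rate, with $M_q/N_q\to c_q\in(0,1)$. Let $\Lambda=\Lambda_1\cdots\Lambda_Q$, where the $\Lambda_q\sim\nu_{c_q}$ are independent. Then, almost surely, for all $s\in(0,1)$ and $\mathrm{SNR}>0$,*

$$\frac{\mu_N(s)}N\longrightarrow\mu(s)=\frac{c_1\cdots c_Q}2\,\mathbb E\Big[(1-s)\log(1+\mathrm{SNR}\,\Lambda)-\log\big(1+(1-s)\mathrm{SNR}\,\Lambda\big)\Big].\tag{8}$$

**Proof.** Let $\hat\nu_q$ be the empirical law of the $M_q$ eigenvalues of $\boldsymbol\Phi^{(q)T}\boldsymbol\Phi^{(q)}$. Eigenvalues multiply under Kronecker products, so

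$$\frac1M\log Z(x)=\int\log(1+x\lambda_1\cdots\lambda_Q)\,d\hat\nu_1(\lambda_1)\cdots d\hat\nu_Q(\lambda_Q).\tag{9}$$

Each factor is a CPD matrix of order one. Its bounds (7) remain summable, as only polynomially many size tuples share a given $N_q$. Hence (5) and Lemma 4 give

$$\Delta_q:=\sup_{y\ge0}\Big|\int\log(1+y\lambda)\,d(\hat\nu_q-\nu_{M_q/N_q})(\lambda)\Big|\longrightarrow0\quad\text{a.s.}$$

In (9), replace $\hat\nu_q$ by $\nu_{M_q/N_q}$ for one $q$ at a time. Taking $y=x\prod_{p\ne q}\lambda_p$ shows that the total change is at most $\sum_q\Delta_q$.

The densities of $\nu_{M_q/N_q}$ are eventually uniformly bounded, are supported in $[0,4]$, and converge pointwise to that of $\nu_{c_q}$. By dominated convergence, (9) therefore tends to $\mathbb E\log(1+x\Lambda)$. Since $M/N\to c_1\cdots c_Q$, Equation (3) gives (8). □

**Remark 2.** Equation (8) is Result 5 of [1]. Comparable growth across modes serves only to sum (7). It can be dropped if each factor is indexed by its own size $(N_q,M_q)$.

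### 4.3. Small and Large SNR Scenarios

The approximations in Results 2, 3, 6 and 7 of [1] now follow, with error terms.

**Result 3.** *Let $\mu$ be the limit (6) or (8). As $\mathrm{SNR}\to0$,*

$$\mu(s)=-\frac{s(1-s)}4\,C\,\mathrm{SNR}^2+O(\mathrm{SNR}^3),$$

*where $C=c(1+c)$ for the CPD and $C=\prod_qc_q(1+c_q)$ for the TKD. As $\mathrm{SNR}\to\infty$, the minimizer of (8) satisfies*

$$s^\star=1-\frac1{\log\mathrm{SNR}-Q-\sum_q\frac{1-c_q}{c_q}\log(1-c_q)}+O\Big(\frac1{\mathrm{SNR}}\Big).$$

*For the CPD with $c<1$, the same formula holds with $Q$ replaced by $1$ and $c_1=c$.*

**Proof.** As $x\to0$, the equation $\tau=x(1-\tau)(c-\tau)$ gives $\tau=cx-c(1+c)x^2+O(x^3)$. Since $\Psi_c'=\tau/x$ and $\Psi_c(0^+)=0$ by (A3),

$$\Psi_c(x)=cx-\tfrac12c(1+c)x^2+O(x^3).$$

By Lemma 4, $\mathbb E\Lambda_q^2=1+c_q$. Expanding (6) and (8) proves the first claim.

Now let $x=\mathrm{SNR}\to\infty$. The function (8) is strictly convex and vanishes at $s=0$ and $s=1$, so $s^\star$ solves

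$$L:=\mathbb E\log(1+x\Lambda)=\mathbb E\Big[\Big(1-s^\star+\frac1{x\Lambda}\Big)^{-1}\Big].$$

As $\Lambda$ is bounded away from zero, $1-s^\star=1/L+O(1/x)$ and $L=\log x+\sum_q\mathbb E\log\Lambda_q+O(1/x)$. For $c<1$, Lemmas 3 and 4 give

$$c\int\log\lambda\,d\nu_c=\lim_{x\to\infty}\max_{0\le t\le c}\{F_c(t)-(c-t)\log x\}=F_c(c)=-c-(1-c)\log(1-c).$$

This proves the formula for $s^\star$. For $c<1$, Lemma 4 identifies (6) with the case $Q=1$ of (8). □

## 5. Comparison with Earlier Proofs

The table lists the steps needed to reach (6) by the shortest earlier route known to us and by the present one.

| Step | Route through [4–6] | Present proof |
|---|---|---|
| Tensor input | Variance of quadratic forms | The same variance and one negative moment, in one induction |
| Linear algebra | Sherman–Morrison formula and five complex resolvent bounds | Identities (1) and (2) |
| Almost sure convergence | Martingale concentration | Markov's inequality |
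| Finding the limit | Approximate fixed-point equation, choice of its root, Stieltjes continuity theorem | Exact mean and Stirling's formula |
| Unbounded logarithm | Uniform integrability or control of the top eigenvalue | Not needed |
| Closed form (4) | Integration against the limit law | Maximization in one variable |

The resolvent theorem of [5] covers more general columns, including discrete ones, for which our negative moment can be infinite. For the Gaussian models of [1], that generality is not required. The negative moment also gives the uniformity in (5), which weak convergence of the spectrum alone does not imply.

## 6. Conclusions

For Gaussian factors and fixed order, the CPD and TKD error exponents of [1] both follow from one estimate on the distance between a random rank-one tensor and a subspace. Gram–Schmidt carries this estimate to a single minor, and convexity carries it to every coefficient of the determinant. The limit is then read off from the largest term.

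## Appendix A. Proof of Lemma 1

Put $\delta_Q=\prod_{q\le Q}(1+2/N_q)-1$. Let $\mathbf A$ be symmetric, with $\mathbf 0\preceq\mathbf A\preceq\mathbf I_N$ and $a=\operatorname{Tr}\mathbf A/N>0$. We show by induction on $Q$ that $X=\boldsymbol\phi^T\mathbf A\boldsymbol\phi$ satisfies

$$\mathbb EX=a,\qquad\operatorname{Var}X\le\delta_Q,\qquad\mathbb EX^{-1/3}\le\kappa^Qa^{-1/3}.\tag{A1}$$

The last bound implies $X>0$ a.s. For $Q=0$, where $N=1$ and $\boldsymbol\phi=1$, all three claims are trivial.

For $Q\ge1$, write $\boldsymbol\phi=\mathbf v\otimes\mathbf w$ with $\mathbf v=\boldsymbol\phi^{(Q)}$, and let $n=N_Q$. Split $\mathbf A$ into $n^2$ square blocks $\mathbf A_{ij}$. Then $X=\mathbf v^T\mathbf B\mathbf v$, where $B_{ij}=\mathbf w^T\mathbf A_{ij}\mathbf w$. As this identity holds for every vector $\mathbf v$, we have $\mathbf 0\preceq\mathbf B\preceq\|\mathbf w\|^2\mathbf I_n$. Moreover,

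$$X':=\frac1n\operatorname{Tr}\mathbf B=\mathbf w^T\Big(\frac1n\sum_i\mathbf A_{ii}\Big)\mathbf w.$$

The matrix in parentheses lies between $\mathbf 0$ and $\mathbf I$ and has normalized trace $a$. Thus the induction hypothesis applies to $X'$.

Given $\mathbf w$, the variable $X$ has the law of $\frac1n\sum_i\beta_ig_i^2$, where the $\beta_i$ are the eigenvalues of $\mathbf B$ and the $g_i$ are i.i.d. standard Gaussians. In particular, $X/X'$ is distributed as a convex combination of the $g_i^2$. Using the convexity of $y\mapsto y^{-1/3}$ for the third relation, we get

$$\mathbb E[X\mid\mathbf w]=X',\qquad\operatorname{Var}(X\mid\mathbf w)\le\frac2n\|\mathbf w\|^4,\qquad\mathbb E[X^{-1/3}\mid\mathbf w]\le\kappa\,(X')^{-1/3}.$$

The first and third claims in (A1) follow. Since $\mathbb E\|\mathbf w\|^4=\prod_{q<Q}(1+2/N_q)=1+\delta_{Q-1}$, the law of total variance gives

$$\operatorname{Var}X\le\frac2n(1+\delta_{Q-1})+\delta_{Q-1}=\delta_Q.$$

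Now take $\mathbf A=\mathbf P$, so that $Y=X/a$. Every $y>0$ satisfies

$$y^{-1/6}\le1+|1-y|\,y^{-1/6}.$$

This is clear for $y\ge1$, and reads $y^{5/6}\le1$ for $y<1$. By Cauchy–Schwarz and (A1),

$$\mathbb EY^{-1/6}\le1+\big(\operatorname{Var}Y\cdot\mathbb EY^{-1/3}\big)^{1/2}\le1+\frac{\sqrt{\delta_Q\kappa^Q}}a=1+\frac\varepsilon a.\qquad\square$$

## Appendix B. Proof of Lemma 2

Fix $S$ with $|S|=k\le K$. In the notation of (2), put

$$a_j=1-\frac jN,\qquad Y_j=\frac{\|\mathbf P_j\boldsymbol\phi_{j+1}\|^2}{a_j},\qquad W_S=\prod_{j=0}^{k-1}Y_j=\frac{D_S}{a_0\cdots a_{k-1}}.$$

The column $\boldsymbol\phi_{j+1}$ is independent of its predecessors. By induction on $j$, the positivity in Lemma 1 shows that $\mathbf P_j$ has rank $N-j$ a.s. So Lemma 1 applies to $Y_j$ conditionally on $\boldsymbol\phi_1,\dots,\boldsymbol\phi_j$. Integrating out the columns from last to first gives $\mathbb EW_S=1$ and

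$$\mathbb EW_S^{-1/6}\le\prod_{j=0}^{k-1}\Big(1+\frac\varepsilon{a_j}\Big)\le\prod_{i=1}^N\Big(1+\frac{\varepsilon}{i/N}\Big)\le e^{\gamma N}.$$

The last step holds because $a\mapsto\log(1+\varepsilon/a)$ is decreasing.

It follows that $\bar e_k=\binom Rka_0\cdots a_{k-1}$, which is the stated value, and that

$$\frac{e_k}{\bar e_k}=\binom Rk^{-1}\sum_{|S|=k}W_S.$$

By the convexity of $y\mapsto y^{-1/6}$,

$$\mathbb E\big[(e_k/\bar e_k)^{-1/6}\big]\le\binom Rk^{-1}\sum_{|S|=k}\mathbb EW_S^{-1/6}\le e^{\gamma N}.\qquad\square$$

## Appendix C. Proof of Lemma 3

The derivative of $F_c(t)+t\log x$ is $\log\big(x(1-t)(c-t)/t\big)$, which decreases from $+\infty$ to $-\infty$ on $(0,\min(1,c))$. The maximizer is therefore the unique solution in that interval of

$$\tau=x(1-\tau)(c-\tau),\tag{A2}$$

that is, the smaller root of $t^2-bt+c$. Eliminating $\log x$ with (A2), the maximum equals

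$$\log\frac1{1-\tau}+c\log\frac c{c-\tau}-\tau.\tag{A3}$$

Since $b^2-4c=(\frac1x+\lambda_c^+)(\frac1x+\lambda_c^-)$, we have $\tau=2c/(1+c+u)$. Hence

$$\frac1{1-\tau}=1+\frac{2c}{u+(1-c)},\qquad\frac c{c-\tau}=1+\frac2{u-(1-c)},$$

and

$$(1-\tau)(c-\tau)=\tau^2\,\frac{u^2-(1-c)^2}{4c}.$$

With (A2), the last identity gives $\tau=4c/\big(x(u^2-(1-c)^2)\big)$. Thus (A3) and (4) agree term by term.

Finally, differentiate $\Psi_c(x)=F_c(\tau)+\tau\log x$ in $x$. The coefficient of $d\tau/dx$ vanishes by (A2), leaving $\Psi_c'(x)=\tau/x$. □

## Appendix D. Proof of Lemma 4

Both sides tend to zero as $x\to0$. For $\Psi_c$, this follows from (A3) and $\tau\le cx$. It remains to compare derivatives.

Put $r=2\sqrt c$ and substitute $\lambda=1+c+r\cos\theta$. The derivative of $c\int\log(1+x\lambda)\,d\nu_c$ is

$$\frac1{2\pi x}\int_0^\pi\frac{r^2\sin^2\theta}{b+r\cos\theta}\,d\theta=\frac1{2\pi x}\int_0^\pi\Big(b-r\cos\theta-\frac{b^2-r^2}{b+r\cos\theta}\Big)d\theta=\frac{b-\sqrt{b^2-r^2}}{2x},$$

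where we used $\int_0^\pi(b+r\cos\theta)^{-1}d\theta=\pi/\sqrt{b^2-r^2}$ for $b>r$. By Lemma 3, this equals $\tau/x=\Psi_c'(x)$. □
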